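\documentclass[orivec]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\overline{X}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\ru}[1]{\textup{\textbf{#1}}}
\newcommand{\simp}{\mathit{simp}}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\Unif}{\mathit{Unif}}
\newcommand{\IS}{\mathrm{I}\Sigma_1}
\newcommand{\lt}[1]{\mathtt{#1}}

\title{Henkin Models for Inductive Reasoning\\ in Order-Sorted Equational Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
Meseguer's inductive inference system of 20 rules is known to be sound for the initial algebra of an order-sorted equational theory. Under the same assumptions on the theory, we prove it sound for a first-order axiomatized class of algebras, the \emph{Henkin models}, which includes the initial one. With one more rule, which turns variables into constants and premises into hypotheses, it is also \emph{complete} for this class. The extra rule can be eliminated if hypothesis simplification keeps the original clauses, every term is well sorted, and every connected component has a top sort that is an argument of a free recursive constructor. The extended system has exactly the strength of $\IS$ for Peano addition and multiplication, and proves all valid goals for addition alone. We also give a valid equation, about a program of five equations on mutually recursive sorts, that neither system can prove with any lemmas in the program's signature.
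\end{abstract}

\section{Introduction}

When an attempt to prove a true conjecture by explicit induction fails, either a lemma is missing or the inference rules are too weak. A soundness theorem for the initial algebra cannot tell these cases apart, and by G\"odel's theorem its converse is in general false. To tell them apart one needs a semantics that matches the rules exactly.

This work gives such a semantics for the inference system $\I$ of Meseguer~\cite{M}, which extends that of~\cite{MS} and underlies Maude's \textbf{NuITP} prover~\cite{NuITP}. The system applies to conditional order-sorted theories $\E$ modulo associativity, commutativity and identity axioms. A \emph{Henkin model} of $\E$ is an algebra that satisfies $\E$, agrees with the initial algebra $T_\E$ on certain facts about a finite variant subtheory, and satisfies induction axioms for universally quantified multiclauses with parameters. Let $\I^+$ be $\I$ together with a rule \ru{CD} expressing the Lemma of Constants and the Deduction Theorem. Under the assumptions on $\E$ made in~\cite{M}, Theorem~\ref{main} shows that
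\begin{center}
\emph{a multiclause goal has a closed proof tree in $\I^+$\\ if and only if it holds in all Henkin models of $\E$.}
\end{center}
The same equivalence holds for $\I$ itself under two further conditions. The first is a syntactic condition on the signature. If top sorts exist and all terms are well sorted, it can always be met by adding a sort of stacks, with no new equations. The second is that hypotheses are kept next to their simplified forms.

\subsection*{Relationship of this Paper to Meseguer's Soundness Theorem}

The Soundness Theorem \cite[Theorem~1]{M} says that a goal with a closed proof tree in $\I$ holds in the initial algebra. The introduction of~\cite{M} mentions completeness, but no converse is stated or proved there. Since the initial algebra is a Henkin model, Theorem~\ref{main} contains the Soundness Theorem. It improves it in two ways.
\begin{enumerate}
\item \emph{The conclusion is strictly stronger.} Soundness for all Henkin models yields unprovability results for \emph{valid} goals. Section~\ref{examples} uses it to show that neither $\I$ nor $\I^+$ can carry out a simple mutual induction.
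\item \emph{There is a converse.} It determines what $\I^+$ proves, and what $\I$ proves under the two conditions above. For Peano addition and multiplication, the provable initial goals are those that are theorems of $\IS$, arithmetic with $\Sigma_1$-induction. For addition alone, the converse holds for the initial algebra itself.
\end{enumerate}

\section{Preliminaries}

We recall from~\cite{M} the theories, goals and rules under study.

\subsection{Background on Theories and Goals}\label{background}

Throughout, $\E=(\Sigma,E\cup B)$ is a finite order-sorted theory with non-empty sorts that satisfies the assumptions of \cite[Sect.~3.1]{M}. Thus $B=B_0\uplus U$, where $B_0$ contains the associativity and commutativity axioms and $U$ the identity axioms. The possibly conditional equations $E$ are ground convergent and terminate by a total RPO. They are sufficiently complete for constructors $\Omega$, which are free modulo some axioms of $B_0$. There is a distinguished subtheory $\E_1$ with the finite variant property, with signature $\Omega\subseteq\Sigma_1\subseteq\Sigma$ and with $T_\E|_{\Sigma_1}\cong T_{\E_1}$. We write $ls(t)$ for the least sort of $t$, and $\E^\square=(\Sigma^\square,E\cup B^\square)$ for the extension of $\E$ to kinds. The following facts are used.

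\begin{description}
\item[(F1)] $T_{\E^\square}|_\Sigma\cong T_\E$ \cite{CC}, and each element of $T_\E$ is denoted by a ground $\Omega$-term.
\item[(F2)] For a conjunction $\Gamma$ of $\Sigma_1$-equations, $\Unif(\Gamma)$ is its set of constructor variant unifiers~\cite{VS}, fixed up to renaming. We regard it as defined only when it is finite and complete. Each solution of $\Gamma$ in $T_\E$ is then an instance of one of its members.
\item[(F3)] The equality enrichment $\E^=$ \cite{GMR}, written $\vec\E^=_U$ in~\cite{M}, treats quantifier-free formulas as Boolean terms. Its rules are consequences of $\E^\square$, together with conditional equations built from constructors, connectives, the predicate $=$ and auxiliary predicates. These equations hold in $T_{\E^=}$, an expansion of $T_\E$ by two truth values in which $=$ is identity.
\end{description}

A \emph{clause} is an implication $\Gamma\to\Delta$, where $\Gamma$ is a conjunction and $\Delta$ a disjunction of equations. A \emph{multiclause} is $\Gamma\to\Lambda$ with $\Lambda=\bigwedge_j\Delta_j$; its clauses are the $\Gamma\to\Delta_j$. The clause $\Gamma\to\Delta$ \emph{subsumes} $\Gamma'\to\Delta'$ if $\Gamma\theta\subseteq\Gamma'$ and $\Delta\theta\subseteq\Delta'$ modulo $B$, for some substitution $\theta$.

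A \emph{goal} $[\X,H]\Vdash\varphi$ consists of a finite set $\X$ of Skolem constants, a finite set $H$ of clauses, and a multiclause $\varphi$, all over $\Sigma^\square(\X)$. We omit $\E$ from the notation. The goal is \emph{initial} if $\X=H=\emptyset$. A bar replaces variables by fresh constants of the same sorts, and $(\cdot)^\circ$ replaces Skolem constants by fresh variables. The goal \emph{holds in} a $\Sigma^\square$-algebra $A$ if $(A,a)\models H$ implies $(A,a)\models\varphi$ for every interpretation $a$ of $\X$, each formula being universally closed. The relation $[\X,\E,H]\models\varphi$ of~\cite{M} says that the goal holds in $T_{\E^\square}$. We then call it \emph{valid}.

\subsection{Induction Schemes in a Nutshell}

The two induction rules of~\cite{M} share a pattern. A \emph{scheme} has a \emph{focus} term $t$ with variables $\vec x$, and finitely many \emph{cases} $(\sigma_k,C_k,R_k)$. Here $\sigma_k$ is a substitution whose range is a set $Y_k$ of fresh variables, $C_k$ is a conjunction of equations over $Y_k$, and $R_k$ is a finite set of substitutions from $\vec x$ to terms over $Y_k$. The schemes of $\E$ are of two types.
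\begin{enumerate}
\item Let $\{u_k\}_k$ be a \emph{generator set} for a sort $s$: a finite set of $\Omega$-terms of sort $s$ whose instances include, modulo $B_0$, all ground $\Omega$-terms of sort $s$. The focus is a variable $z$ of sort $s$, $\sigma_k=\{z\mapsto u_k\}$ and $C_k=\top$. The set $R_k$ contains $\{z\mapsto v\}$ for each proper $B_0$-subterm $v$ of $u_k$ with $ls(v)\le s$.
\item Let $t=f(\vec v)$ meet the side conditions of narrowing induction. In particular, the $\vec v$ are $\Omega$-terms, and the rules $f(\vec u_i)\to r_i\ \mathit{if}\ \Gamma_i$ defining $f$ cover all its ground constructor arguments. There is one case for each $i$ and each $\alpha$ in a finite complete set of $B_0$-unifiers of $t=f(\vec u_i)$, with $\sigma_k=\alpha$ and $C_k=\Gamma_i\alpha$. The set $R_k$ contains the $\gamma$ with $t\gamma=_{B_0}f(\vec w)\alpha$ for some \emph{subterm subcall} $f(\vec w)$ of rule $i$. This is a recursive call whose arguments are, modulo $B_0$, subterms of the corresponding arguments $\vec u_i$, at least one of them proper.
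\end{enumerate}

\subsection{The Inference System $\I$ in a Nutshell}\label{rules}

Each rule reduces a goal to subgoals. We show hypotheses only when they change, and new constants are tacitly added to $\X$. We write $H+K$ for $(H\cup K)_\simp$, where $\simp$ simplifies hypotheses (Section~\ref{basic}). Some restrictions on rules that our completeness proof does not use are omitted.

\begin{description}
\item[EPS] replaces a multiclause by one of its normal forms under $\E^=$ and the executable hypotheses. It closes the goal if $\top$ is such a normal form.
\item[VARSAT] closes $\varphi$ if $\varphi^\circ$ is a $\Sigma_1$-formula true in $T_\E$.
\item[CS] deletes $\Delta$ from $\Gamma\to\Lambda\wedge\Delta$ if a clause of $H$ subsumes $\Gamma\to\Delta$.
\item[CVUL] applies to $\Gamma,\Gamma'\to\Lambda$, where $\Gamma$ collects the $\Sigma_1(\X)$-equations of the premise. For each $\alpha\in\Unif(\Gamma^\circ)$ it gives the subgoal $H+\{\ov x=\ov x\,\ov\alpha\mid\ov x\text{ in }\Gamma\}\Vdash(\Gamma'\to\Lambda)\ov\alpha$. Here $\ov\alpha$ acts as $\alpha$ on the variables and Skolem constants of $\Gamma$, and then turns the variables in the images of those constants into fresh constants.
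\item[CVUFR] deletes a $\Sigma_1(\X)$-disjunct that has no unifier.
\item[SUBL] reduces $x=u,\Gamma\to\Lambda$ to $(\Gamma\to\Lambda)\{x\mapsto u\}$. For a constant $\ov x$ in place of $x$, the subgoal is $H+\{\ov x=\ov u\}\Vdash(\Gamma\to\Lambda)\kappa$, where $\kappa$ maps $\ov x$ to $\ov u$ and each $y\in\vars(u)$ to $\ov y$.
\item[SUBR] reduces $\Gamma\to\Lambda\wedge x=u$ to $\Gamma\to x=u$ and the subgoal just described, and likewise for $\ov x$. It requires that $\Lambda\neq\top$, that $x$ (or $\ov x$) not occur in $u$, and that its sort be at least $ls(u)$.
\item[ERL, ERR] replace an instance $e\theta$ of an equation by $e'\theta$, with the initial side goals $e\to e'$ and $e'\to e$.
\item[ICC] computes a congruence closure of $\ov\Gamma$ modulo $B_0$ and rewrites its equations with $\E^=$, $H$ and one another, obtaining $\bigvee_i\ov\Gamma_i$. It reduces $\Gamma\to\Lambda$ to the goals $\Gamma_i\to\Lambda_i$, where $\ov\Lambda_i$ is a normal form of $\ov\Lambda$ under $\E^=$, $H$ and $\ov\Gamma_i$.
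\item[GSI, NI] apply a scheme of type 1, respectively 2, whose focus $t$ occurs in $\varphi$. Subgoal $k$ is $\varphi\sigma_k$ with the extra premises $C_k$; in \ru{NI} the chosen occurrence of $t\sigma_k$ becomes $r_i\sigma_k$. Its hypotheses are $H+H_k$, where $H_k$ consists of the $\E^=$-normalized clauses of $\varphi\gamma$ for $\gamma\in R_k$. The variables $Y_k$ become constants throughout, unless all these clauses normalize to $\top$. If the occurrence chosen by \ru{NI} lies in some $\Delta_j$, only the clause $\Gamma\to\Delta_j$ contributes to $H_k$.
\item[CAS, NS] make the same case distinctions without induction hypotheses. Their focus may contain Skolem constants, which are treated as in \ru{CVUL}.
\item[LE] reduces $\varphi$ to $[\X_0,H_0]\Vdash\psi$, to the clauses of $H_0$, and to $H+\{\text{clauses of }\psi\}\Vdash\varphi$. Here $\X_0\subseteq\X$.
\item[SP] reduces $\Gamma\to\Lambda$ to the goals $\Gamma_i\theta,\Gamma\to\Lambda$, to the clauses of $H_0$, and to $[\X_0,H_0]\Vdash\mathit{cnf}(\bigvee_i\Gamma_i)$. Here $\X_0\subseteq\X$, and the $\Gamma_i\theta$ have no new variables.
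\item[VA] replaces a premise $u=v[w]$ by $u=v[z],\,z=w$, with $z$ fresh of sort $ls(w)$.
\item[EQ] replaces a subterm $u\theta$ by $v\theta$, where $\Gamma'\to u=v$ belongs to $\E$ or $H$. The two sides of each equation in $\Gamma'\theta$ must have $B_0$-equal normal forms under $\E$ and the executable hypotheses. These include all ground equations of $H$, oriented by the RPO.
\item[Cut] reduces $\Gamma\to\Lambda$ to $\Gamma\to\Gamma'$ and $\Gamma,\Gamma'\to\Lambda$, where $\Gamma'$ has no new variables.
\end{description}
The twentieth rule, $\exists$, supplies witnesses for an existential goal. It cannot occur in the proof tree of a multiclause goal.

We fix the following reading of these rules. Variables and Skolem constants in goals have sorts in $\Sigma$, while the axioms $B$ and the rule $(x=x)\to\top$ apply also to terms that have only a kind. Conjunctions and disjunctions are finite, possibly empty sets, and $=$ is commutative. A normal form under several sets of rules is any normal form under their union. The hypotheses of a goal need not be in simplified form. In particular, \ru{EPS} closes $\Gamma\to\top$ and $\Gamma\to t=t$.

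\section{Henkin Models of Inductive Theories}

\subsection{Basic Models and Hypothesis Simplification}\label{basic}

\begin{definition}
A $\Sigma^\square$-algebra $A$ is \emph{basic} if it satisfies
\begin{description}
\item[(M1)] the equations $E\cup B^\square$, and
\item[(M2)] every $\Sigma_1$-clause that is true in $T_\E$.
\end{description}
A \emph{basic model of $H$} is a pair $(A,a)\models H$ with $A$ basic.
\end{definition}

Reading sorts as unary predicates on kinds makes these first-order conditions, so the compactness theorem applies.

\begin{lemma}\label{rewriting}
In a basic model $(A,a)$ of $H$, rewriting a term or a quantifier-free formula with $\E^=$ and the executable clauses of $H$ preserves its value under every assignment.
\end{lemma}

\begin{proof}
By (M2), each finite set of $\Omega$-equations and disequations solvable in $A$ is solvable in $T_\E$. Apply compactness to the diagram of $A|_\Omega$. This gives an elementary extension $N$ of $T_{\E^=}$ and an $\Omega$-homomorphism $h:A|_\Omega\to N|_\Omega$ that is injective on each connected component. Expand $A$ by the two truth values, interpret $=$ as identity, and interpret each auxiliary predicate on well-sorted arguments by pulling it back along $h$.

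The additional conditional equations in (F3) hold in $N$. They hold in the expansion of $A$ because $h$ is an injective homomorphism. The other rules of $\E^=$ hold by (M1). A hypothesis is used either as a conditional equation or as a rule $\Delta\to\top\ \mathit{if}\ \Gamma$, and both hold in $(A,a)$. The lemma now follows from the soundness of conditional equational logic. \qed
\end{proof}

The choice of $\simp$ is expressly left open in \cite[Sect.~3.2]{M}. We allow any transformation such that
\begin{description}
\item[(S)] $H$ and $H_\simp$ have the same basic models.
\end{description}
The transformation proposed there normalizes $H$ by $\E^=$, replaces the ground equations by an $\E^\square$-equivalent set, and rewrites the other clauses with this set and $\E$. It satisfies (S) by Lemma~\ref{rewriting}. We call $\simp$ \emph{retentive} if $H\subseteq H_\simp$ for all $H$. Whenever $\simp$ satisfies (S), so does its retentive version $H\mapsto H\cup H_\simp$.

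\subsection{Henkin Models}

Let $\varphi(\vec x,\vec w,\vec p)$ be a $\Sigma^\square$-multiclause, and fix values in $A$ for the parameters $\vec p$. The values of $\vec x$ that satisfy $\exists\vec w\,\neg\varphi$ form a \emph{counterexample set}.

\begin{definition}
A basic algebra $A$ is a \emph{Henkin model} of $\E$ if:
\begin{description}
\item[(M3)] Whenever $\Unif(\Gamma)$ is defined, each solution of $\Gamma$ in $A$ has the form $\alpha\rho$, with $\alpha\in\Unif(\Gamma)$ and $\rho$ an assignment in $A$.
\item[(M4)] For every scheme, and every non-empty counterexample set $Z$ of values of its variables $\vec x$, there are a case $k$ and an assignment $\rho:Y_k\to A$ such that
\[
A,\rho\models C_k,\qquad \vec x\sigma_k\rho\in Z,\qquad \vec x\gamma\rho\notin Z\ \text{ for all }\gamma\in R_k .
\]
\end{description}
\end{definition}

Both conditions are sets of first-order sentences. For the generator set $\{0,s(y)\}$, (M4) is the usual induction axiom for $\forall\vec w\,\varphi$. A singleton is a counterexample set, defined by $\vec x=\vec p\to\bot$. Hence (M4) implies that the cases of each scheme are exhaustive:
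\begin{equation}\label{cover}
A\models\forall\vec x\;\bigvee\nolimits_k\exists Y_k\,(\vec x=\vec x\sigma_k\wedge C_k).
\end{equation}

\begin{lemma}\label{standard}
$T_{\E^\square}$ is a Henkin model of $\E$.
\end{lemma}

\begin{proof}
(M1)--(M3) follow from (F1) and (F2). For (M4) we use the minimal counterexample argument of \cite[Appendix~B]{M}. Choose a ground constructor substitution $\beta$ with $\vec x\beta\in Z$ and with the size $|t\beta|$ least. By the definition of a scheme, $\beta$ agrees on $\vec x$, modulo $B_0$, with some ground $\sigma_k\rho$ for which $C_k\rho$ is true. For $\gamma\in R_k$ we have $|t\gamma\rho|<|t\beta|$, since $B_0$ preserves size. So $\vec x\gamma\rho\notin Z$. \qed
\end{proof}

\section{The Extended Inductive Inference System}

In $\I$, Skolem constants and ground hypotheses appear only as side effects of other steps. The system $\I^+$ adds a rule that introduces them directly.

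\medskip
\noindent\textbf{Constants and Deduction} (\ru{CD}).
\[
\frac{[\X\uplus\ov Y,\;H\cup\ov\Gamma]\Vdash\ov\Lambda}{[\X,H]\Vdash\Gamma\to\Lambda}
\]
where $Y=\vars(\Gamma\to\Lambda)$, and the equations of $\ov\Gamma$ are added as unit clauses without simplification.

\medskip
For the following theories, those side effects suffice to simulate \ru{CD} when $\simp$ is retentive.

\begin{definition}
$\E$ is \emph{total} if each connected component has a top sort in $\Sigma$ and each $\Sigma^\square$-term with sorted variables is a $\Sigma$-term. It is \emph{nameable} if it is total and, for each top sort $s$, there is a constructor $c:s_1\cdots s_n\to r$ with $s,r\in\{s_1,\dots,s_n\}$ that is not overloaded and obeys no axioms.
\end{definition}

For the Peano naturals one can take $c$ to be the successor. Any total theory becomes nameable on adding a fresh sort $\mathit{Stack}$, a constructor $\mathit{nil}$, and a constructor $\mathit{push}_s:s\;\mathit{Stack}\to\mathit{Stack}$ for each old top sort $s$. This adds no equations and does not change the old sorts of the initial algebra.

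The main result is proved in Appendix~\ref{proofs}.

\begin{theorem}[Soundness and Completeness Theorem]\label{main}
Let $\E$ be as in Section~\ref{background}, let $\simp$ satisfy \textup{(S)}, and let $G$ be a goal $[\X,H]\Vdash\Gamma\to\Lambda$.
\begin{enumerate}
\item If $G$ has a closed proof tree in $\I^+$, and in particular if it has one in $\I$, then $G$ holds in every Henkin model of $\E$.
\item If $G$ holds in every Henkin model of $\E$, then it has a closed proof tree in $\I^+$.
\item If $\E$ is nameable and $\simp$ is retentive, then part 2 holds with $\I$ in place of $\I^+$.
\end{enumerate}
The trees in parts 2 and 3 can be chosen without the seven rules \ru{CVUFR}, \ru{SUBL}, \ru{NS}, \ru{ERL}, \ru{ERR}, \ru{ICC} and \ru{CAS}.
\end{theorem}

By Lemma~\ref{standard}, the Soundness Theorem of~\cite{M} is the instance of part 1 at $T_{\E^\square}$.

\section{Examples of Provability and Unprovability}\label{examples}

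In this section $B=\emptyset$ and $\E_1$ is the theory of the constructors.

\medskip
\noindent\textbf{1. Addition and Multiplication.}
Let $\mathcal P$ have one sort, constructors $0$ and $s$, and the equations
\[
x+0=x,\qquad x+s(y)=s(x+y),\qquad x*0=0,\qquad x*s(y)=(x*y)+x .
\]
This theory is nameable. Since all terms are well sorted, we ignore elements that have only a kind. We read $x<y$ as $\exists z\,(x+s(z)=y)$. In this example $\Sigma_1$ denotes the arithmetical formula class.

Recall that $\mathrm{PA}^-$ is the theory of non-negative parts of discretely ordered commutative rings. We use a theorem of Kaye~\cite{Kaye}: $\mathrm{PA}^-$ with induction for existential formulas proves Matiyasevich's theorem, that each $\Sigma_1$ formula is equivalent to an existential one. With parameters allowed in the induction, this theory is therefore equivalent to $\IS$.

\begin{proposition}\label{arith}
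The Henkin models of $\mathcal P$ are exactly the models of $\IS$. Hence an initial goal over $\mathcal P$ is provable in $\I^+$ iff its universal closure is a theorem of $\IS$. The same holds for $\I$ if $\simp$ is retentive.
\end{proposition}

\begin{proof}
Let $A\models\IS$. Then (M1) holds. Conditions (M2), (M3) and (\ref{cover}) are true first-order sentences about $0$ and $s$. They hold in $A$, whose $\{0,s\}$-reduct is elementarily equivalent to that of $\mathbb N$. For (M4), define the \emph{weight} of a value of $\vec x$ as that value for a scheme of type 1, and as the sum of the values of $\vec v$ for a focus $f(\vec v)$. For $\gamma\in R_k$, the weight of $\vec x\gamma\rho$ is less than that of $\vec x\sigma_k\rho$, because passing to a proper subterm removes successors. The weights of the members of $Z$ form a $\Sigma_1$-definable set, which has a least element~\cite{HP}. Apply (\ref{cover}) to a member of least weight.

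Conversely, let $A$ be a Henkin model. By (M2), $s$ is injective and omits $0$. By (\ref{cover}), every other element is a successor. Induction is available for universally quantified clauses, so the usual inductions give the commutative semiring laws and additive cancellation.

Given $a,b\in A$, consider the counterexample set
\[
Z=\{y\mid\exists x,z\,(x+y=a\wedge x+z=b)\},
\]
which contains $a$. If $0\in Z$, then $a+z=b$ for some $z$. Otherwise (M4) gives $y\notin Z$ with $s(y)\in Z$, say with witnesses $x,z$. If $z=s(z')$, then $s(x),z'$ would witness $y\in Z$. So $z=0$ and $b+s(y)=a$. Thus any two elements are comparable, and $A$ is the non-negative part of its ring of differences, which is discretely ordered.

In such a structure every existential formula is equivalent to one of the form $\exists\vec w\,(p=q)$. Indeed, extra variables remove $<$ and negation, while sums of squares and products in the ring remove $\wedge$ and $\vee$. So every universal formula is equivalent to a universally quantified clause $p=q\to\bot$, and $A$ satisfies induction for universal formulas.

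Finally we use the standard reversal of induction. Suppose that $\theta$ is existential, holds at $0$, is preserved by $s$, and fails at $a$. Induction on $y$ proves $\forall x\,(x+y=a\to\neg\theta(x))$, and $y=a$ contradicts $\theta(0)$. So $A$ satisfies existential induction, and $A\models\IS$ by Kaye's theorem. The remaining claims follow from Theorem~\ref{main}. \qed
\end{proof}

\begin{corollary}
Let $\mathcal P'$ extend $\mathcal P$ by finitely many definitions by primitive recursion. A goal over $\mathcal P$ that is provable in $\I^+$ over $\mathcal P'$ is provable in $\I^+$ over $\mathcal P$, and also in $\I$ if $\simp$ is retentive.
\end{corollary}

\begin{proof}
In $\IS$, primitive recursive functions have provably total $\Sigma_1$ definitions that satisfy their equations~\cite{HP}. So the first paragraph of the preceding proof expands each model of $\IS$ to a Henkin model of $\mathcal P'$. Apply Theorem~\ref{main} to $\mathcal P'$ and then to $\mathcal P$. \qed
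\end{proof}

\noindent\textbf{2. Addition Alone.}
Let $\mathcal P_+$ be $\mathcal P$ without multiplication. Addition lies outside $\E_1$, so \ru{VARSAT} does not apply to formulas that contain it.

\begin{proposition}
Every valid goal over $\mathcal P_+$ is provable in $\I^+$, and also in $\I$ if $\simp$ is retentive.
\end{proposition}

\begin{proof}
As above, a Henkin model $A$ is the non-negative part of a discretely ordered abelian group. Fix $a\in A$ and an integer $n\ge1$. The counterexample set $Z=\{y\mid\exists q\,(nq+y=a)\}$ contains $a$, and $s^n(y)\in Z$ implies $y\in Z$. By (M4) for the generator set $\{0,\dots,s^{n-1}(0),s^n(y)\}$, it contains a numeral below $n$. So $A$ has division with remainder by each $n$. By the completeness of Presburger arithmetic \cite[Sect.~3.1]{Marker}, $A$ is elementarily equivalent to $(\mathbb N,0,s,+)$. That a goal holds is a first-order statement, so valid goals hold in $A$. Apply Theorem~\ref{main}. \qed
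\end{proof}

\noindent\textbf{3. Mutual Recursion.}
Let $\mathcal M$ have sorts $L$, $R$ and $\mathit{Bool}$, with constructors $\mathit{true}$, $\mathit{false}$ and
\[
\lt e:\;\to L,\qquad \lt a:L\to L,\qquad \lt b:R\to R,\qquad \lt c:R\to L,\qquad \lt d:L\to R .
\]
Define $p:L\to\mathit{Bool}$ and $q:R\to\mathit{Bool}$ by
\begin{gather*}
p(\lt e)=\mathit{true},\qquad p(\lt a(x))=p(x),\qquad p(\lt c(y))=q(y),\\
q(\lt b(y))=q(y),\qquad q(\lt d(x))=p(x).
\end{gather*}
These equations are orthogonal and sufficiently complete. They terminate by any RPO with $\lt d\succ p\succ q\succ\mathit{true}$.

\begin{proposition}
The initial goal $p(x)=\mathit{true}$ over $\mathcal M$ is valid, but has no closed proof tree in $\I$ or $\I^+$.
\end{proposition}

\begin{proof}
Validity is clear. By Theorem~\ref{main}, it suffices to refute the goal in a Henkin model.

Read constructor terms of sorts $L$ and $R$ as words, outermost symbol first, so that the first letter determines the sort. The infinite word
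\[
W=\lt a\,\lt c\,\lt b\,\lt d\;\lt a^2\lt c\,\lt b^2\lt d\;\lt a^3\lt c\,\lt b^3\lt d\cdots
\]
is well sorted and not eventually periodic. Let $A$ consist of the ground constructor terms and the well-sorted words $uW'$, with $u$ finite and $W'$ a suffix of $W$. Constructors act by prefixing. Let $p$ and $q$ be $\mathit{true}$ on finite words and $\mathit{false}$ on infinite ones. Then (M1) holds and the goal fails.

(M2). Suppose an assignment falsifies a constructor clause. Write the infinite values of its subterms as $uW'$ with one common suffix $W'$. The prefixes $u$ are unique because $W$ is not eventually periodic. Replace $W'$ by a ground term of the same sort that is longer than all the finite values. This preserves all equalities and disequalities among the subterms, so the clause fails in $T_{\mathcal M}$.

(M3). The steps of syntactic unification are justified by injectivity, disjointness and acyclicity of the constructors. These are true clauses, so by (M2) the steps preserve solutions in $A$.

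(M4), type 1. The sort $\mathit{Bool}$ is immediate. Consider a generator set for $L$ or $R$ whose members have length at most $K$. It covers each infinite word of that sort. To see this, extend the word's first $K+1$ letters to a ground term; a generator matching this term ends in a variable and also matches the word. Now let $w\rhd w'$ mean that $w'$ has the sort of $w$ and arises from it by deleting between $1$ and $K$ leading letters. A $\rhd$-chain of sort $L$ cannot cross a block $\lt b^n$ with $n>K$, since suffixes starting in the block have sort $R$. Likewise a chain of sort $R$ cannot cross $\lt a^n$. So $\rhd$ is well founded. A $\rhd$-minimal member of $Z$, with a generator matching it, satisfies (M4).

(M4), type 2. For a focus $p(v)$, choose a member of $Z$ for which the value of $v$ has the fewest leading letters $\lt a$; this number is always finite. The value matches $\lt e$, $\lt a(x)$ or $\lt c(y)$, so by (M3) the chosen member has the form $\vec x\sigma_k\rho$. The only subterm subcall of $p$ removes a leading $\lt a$. Hence $\vec x\gamma\rho\notin Z$ for $\gamma\in R_k$. For a focus $q(v)$, count leading letters $\lt b$. \qed
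\end{proof}

\section{Related Work and Conclusions}

The rules of $\I$ and their soundness for the initial algebra are due to Meseguer~\cite{M}, building on his work with Skeirik~\cite{MS}. Our soundness proof follows the same division into cases. It replaces the appeals to ground substitutions and term size, which are unavailable in nonstandard models, by Lemma~\ref{rewriting} and (M2)--(M4).

The completeness proof uses Henkin's method of constants~\cite{Henkin}. Completeness for Henkin models is known for sequent calculi with inductive definitions, by Brotherston and Simpson~\cite{BS} and, for non-monotone definitions, by Van den Eede and Denecker~\cite{VD}. It is also classical that induction rules with side formulas match induction axioms~\cite{Buss}. Those calculi contain all of first-order logic. By contrast, $\I$ has no negation rule, its \ru{Cut} admits no side disjuncts, and it has no rule devoted to introducing constants. For constructor-based logics, G\u{a}in\u{a}, Futatsugi and Ogata~\cite{GFO} obtain completeness results by means of an infinitary rule.

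The closest work in purpose is that of Hetzl and Vierling. They characterize saturation provers with induction~\cite{HV1} and clause set cycles~\cite{HV2} by first-order theories, and obtain unprovability results from nonstandard models, also for lists~\cite{HV3}. The idea of analysing a prover in this way comes from their work and from~\cite{HW}. A related analysis of recursive function unfolding is in~\cite{MPJM}. These papers treat other calculi, and we know of no earlier exact semantics for the rules of~\cite{M}.

In summary, provability in $\I^+$ coincides with truth in all Henkin models, for every theory covered by~\cite{M}. For $\I$ we have proved the same for nameable theories and retentive simplification. We do not know whether \ru{CD} can be eliminated without these conditions, in particular with the non-retentive simplification proposed in~\cite{M}. The last example suggests adding a rule for simultaneous induction over several sorts.

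\appendix

\section{Proof of the Soundness and Completeness Theorem}\label{proofs}

\subsection{Soundness}

Fix a Henkin model $A$. It suffices to show that if the conclusion of an inference fails in $A$, then so does one of its subgoals. So let $(A,a)\models H$, and let the assignment $b$ make $\Gamma$ true and $\Lambda$ false. Extend $b$ arbitrarily to other variables when needed. By (S), we may ignore $\simp$.

\medskip\noindent\ru{VARSAT}. The conclusion cannot fail, by (M2).

\medskip\noindent\ru{EPS}, \ru{EQ}. For \ru{EPS} use Lemma~\ref{rewriting}. For \ru{EQ}, that lemma shows that $\Gamma'\theta$ is true, so $u\theta$ and $v\theta$ have the same value.

\medskip\noindent\ru{CVUFR}, \ru{CS}, \ru{Cut}. Deleting a disjunct leaves $\Lambda$ false. So does deleting a conjunct that follows from $H$ and $\Gamma$. In \ru{Cut}, the first subgoal fails if $\Gamma'$ is false under $b$, and the second fails otherwise.

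\medskip\noindent\ru{ERL}, \ru{ERR}, \ru{LE}, \ru{SP}. We may assume that the side goals hold in $A$. Then, respectively, the exchanged equations have the same truth value, the lemma is true in $(A,a)$, or some $\Gamma_i\theta$ is true under $b$. In each case $a$ and $b$ falsify a remaining subgoal.

\medskip\noindent\ru{VA}, \ru{CD}. For \ru{VA}, give $z$ the value of $w$. For \ru{CD}, interpret each $\ov y$ as $b(y)$.

\medskip\noindent\ru{SUBL}, \ru{SUBR}. The equation $x=u$ or $\ov x=u$ is true under $a$ and $b$, unless the first subgoal of \ru{SUBR} fails. Interpret each new constant $\ov y$ as $b(y)$. The new hypothesis, if any, is true, and the substitution changes no values.

\medskip\noindent\ru{ICC}. Interpret the constants that replace the goal's variables by their values under $b$. Then $\ov\Gamma$ is true, and by (M1) so is its congruence closure. By Lemma~\ref{rewriting}, with these equations added to $H$, some $\ov\Gamma_i$ is true. By the same lemma, with $\ov\Gamma_i$ added, $\ov\Lambda_i$ is false. So $b$ falsifies $\Gamma_i\to\Lambda_i$.

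\medskip\noindent\ru{CVUL}. Together $a$ and $b$ solve the equations being unified. By (M3) this solution is some $\alpha\rho$. Interpret the new constants and variables by $\rho$. The new hypotheses are true and $\ov\alpha$ changes no values, so the subgoal for $\alpha$ fails.

\medskip\noindent\ru{CAS}, \ru{NS}. Argue as for \ru{CVUL}, using (\ref{cover}) for the scheme whose focus is obtained by turning Skolem constants into variables. In \ru{NS}, the condition $C_k$ is true under $\rho$, so $t\sigma_k$ and $r_i\sigma_k$ have the same value by (M1).

\medskip\noindent\ru{GSI}, \ru{NI}. Let $Z$ be the counterexample set of $\Gamma\to\Lambda$ in the variables $\vec x$ of the focus, with the values of the Skolem constants as parameters. It is not empty. Take $k$ and $\rho$ from (M4), and interpret $Y_k$ by $\rho$, whether as constants or as variables. The induction hypotheses are true because $\vec x\gamma\rho\notin Z$ for all $\gamma\in R_k$. Since $C_k$ is true and $\vec x\sigma_k\rho\in Z$, some values of the other variables falsify subgoal $k$. The replacement of $t\sigma_k$ in \ru{NI} is justified as for \ru{NS}.

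\medskip\noindent This proves part 1.

\subsection{Completeness}

Here ``provable'' means provable with \ru{EPS}, \ru{VARSAT}, \ru{CS}, \ru{CVUL}, \ru{GSI}, \ru{NI}, \ru{LE}, \ru{SP}, \ru{VA}, \ru{EQ}, \ru{Cut} and \ru{CD}. Applying one of these rules to an unprovable goal always gives an unprovable subgoal. We first treat reasoning without induction, using only rules that do not call $\simp$.

\begin{lemma}\label{fo}
If $\varphi$ is true in all basic models of $H$, then $[\X,H]\Vdash\varphi$ is provable.
\end{lemma}

\begin{proof}
By \ru{CD} we may assume that $\varphi$ is a ground $\Lambda$ without premises. Suppose it is unprovable. Call an extension $[\X',H']$ of $[\X,H]$ \emph{open} if $\Lambda$ is unprovable in it. An open extension can be enlarged, and remain open, in two ways.

(a) For a ground term $t$ that has a sort, we can add $\ov z=t$, with $\ov z$ fresh of sort $ls(t)$. Indeed, \ru{Cut} and \ru{EPS} reduce $\Lambda$ to $t=t\to\Lambda$. Then \ru{VA} turns the premise into $t=z,\,z=t$, and \ru{CD} applies.

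(b) If a ground disjunction $\Delta$ is provable in $[\X',H']$, we can add one of its equations. Indeed, apply \ru{SP} to $\Delta$ with $H_0=H'$, whose clauses are proved by \ru{CS}. Some goal $e\to\Lambda$ with $e\in\Delta$ is unprovable, and \ru{CD} applies.

Build an increasing chain of open extensions by dovetailing. Treat every ground term that has a sort by (a). Examine every ground disjunction infinitely often, and apply (b) whenever it is provable. Let $H_\infty$ be the union of the hypotheses. Then:
\begin{quote}
$(*)$ A ground disjunction that is provable at all sufficiently late stages has an equation in $H_\infty$.
\end{quote}
For ground terms over all the constants, put $t\sim t'$ iff $t=t'$ belongs to $H_\infty$. This relation is symmetric. By $(*)$ it is reflexive (use \ru{EPS}), transitive (use \ru{EQ} and \ru{CS}), and compatible with the operations (use \ru{EQ} and \ru{EPS}). Let $A$ be the quotient, where $A_s$ consists of the classes containing a term of sort $s$. We check that $A$ is a basic model of $H$.

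Take a ground instance of an equation of $\E^\square$ whose conditions are true in $A$. From some stage on, these conditions are ground hypotheses, so the two sides of each have $B_0$-equal normal forms. Then \ru{EQ} and \ru{EPS} prove the conclusion, which is true in $A$ by $(*)$. This gives (M1).

Take a ground instance $\Gamma'\to\Delta'$ of a clause of $H$, with $\Gamma'$ true in $A$. At all late stages \ru{CS} proves both $\Gamma'$ and $\Gamma'\to\Delta'$, so \ru{Cut} proves $\Delta'$. By $(*)$, $\Delta'$ is true in $A$.

By (a), each element of $A_s$ is the class of a Skolem constant of sort at most $s$. So for (M2) it suffices to consider instances by such constants. These are closed by \ru{VARSAT}, and the preceding argument applies.

By assumption, $\Lambda$ is therefore true in $A$. So at some stage each conjunct of $\Lambda$ contains an equation that is a hypothesis. There \ru{CS} and \ru{EPS} prove $\Lambda$, contradicting openness. \qed
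\end{proof}

\begin{lemma}\label{cons}
Let $\psi_1,\dots,\psi_m$ be provable in $[\X,H]$. If $\varphi$ is true in all basic models of $H$ that satisfy $\psi_1,\dots,\psi_m$, then $\varphi$ is provable in $[\X,H]$.
\end{lemma}

\begin{proof}
Add the $\psi_i$ one at a time by \ru{LE}, always with $[\X_0,H_0]=[\X,H]$. The side goals for the clauses of $H$, and the last goal $\varphi$, are provable by (S) and Lemma~\ref{fo}. \qed
\end{proof}

We now prove part 2 by constructing a Henkin model that refutes a given unprovable goal.

A \emph{state} is an unprovable goal $[\X,H]\Vdash\Delta$ with $\Delta$ a ground disjunction. Its \emph{countermodels} are the basic models of $H$ in which $\Delta$ is false. They exist by Lemma~\ref{fo}. A state \emph{refines} another if it has at least the same constants and each of its countermodels is a countermodel of the other.

Any unprovable goal $[\X,H]\Vdash\Gamma\to\bigwedge_j\Delta_j$ yields a state. By Lemma~\ref{cons}, some $\Gamma\to\Delta_j$ is unprovable, so \ru{CD} gives the state $[\X\uplus\ov Y,H\cup\ov\Gamma]\Vdash\ov\Delta_j$. We call this \emph{grounding} the goal. In each countermodel, $H$ holds and the values of $\ov Y$ falsify $\Gamma\to\Delta_j$.

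Start by grounding the given goal. Then refine the current state $[\X,H]\Vdash\Delta$ by carrying out tasks of two types.

\medskip\noindent\emph{Unification task.} The data are a conjunction $\Gamma(\vec x)$ for which $\Unif(\Gamma)$ is defined, and ground terms $\vec g$ of the sorts of $\vec x$. The goal $\vec x=\vec g\to\Delta$ is unprovable by Lemma~\ref{cons}. So \ru{CD} gives a state with new constants $\vec c$, of the sorts of $\vec x$, and with hypotheses $\vec c=\vec g$. In its theory consider the goal $\Gamma(\vec c)\to\Delta$.

If this goal is provable, add it to the hypotheses by \ru{LE}. We obtain a state in whose countermodels $\Gamma(\vec g)$ is false. Otherwise apply \ru{CVUL} and choose an unprovable subgoal. Its formula is $\Delta$, since the $\vec c$ do not occur in $\Delta$, so it is a state. In its countermodels $\vec g=\vec c\,\ov\alpha$, for the chosen $\alpha\in\Unif(\Gamma)$. By (S), the new state refines the old one in both cases, and (M3) holds for $\Gamma$ at the value of $\vec g$ in all its countermodels.

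\medskip\noindent\emph{Induction task.} The data are a scheme with focus $t$ and variables $\vec x$, and a multiclause $\varphi=\Gamma\to\bigwedge_j\Delta_j$ over the current constants. Put
\[
\psi\;=\;\bigl(t=t,\ \Gamma\ \to\ \textstyle\bigwedge_j(\Delta_j\vee\Delta)\bigr).
\]
In each countermodel of the current state, $\varphi$ and $\psi$ have the same counterexample set $Z$ in the variables $\vec x$.

If $\psi$ is provable, add it by \ru{LE}. This gives a refinement in whose countermodels $Z$ is empty.

Otherwise apply \ru{GSI} or \ru{NI} to $\psi$, at the first occurrence of $t$ in the premise $t=t$. Since this occurrence is in a premise, all clauses of $\psi$ contribute induction hypotheses. Choose an unprovable subgoal, say for case $k$, and ground it. The disjunction of the new state contains $\Delta$, so by (S) this state is a refinement. All variables of $Y_k$ occur in $t\sigma_k$, so they have now become constants.

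Let $\rho$ give their values in a countermodel of the new state. There $C_k$ is true under $\rho$, and $\vec x\sigma_k\rho\in Z$. For $\gamma\in R_k$, each clause of $\psi\gamma$, with $Y_k$ read as constants, either normalized to $\top$ or had its normal form added to the hypotheses. By Lemma~\ref{rewriting} and (S), it is true under $\rho$ for all values of its other variables. So $\vec x\gamma\rho\notin Z$. Thus in both cases (M4) holds for this scheme and this $Z$ in all countermodels of the new state.

\medskip\noindent\emph{The limit.} There are countably many tasks, each mentioning finitely many constants. By dovetailing we obtain a chain of refinements that carries out every task over the set $\X_\infty$ of all constants introduced. Any finitely many states of the chain have a common countermodel. By compactness, all of them have a common countermodel $A'$.

Let $A$ be the subalgebra of $A'$ consisting of the values of ground $\Sigma^\square(\X_\infty)$-terms, with $A_s$ the set of values of terms of sort $s$. Being a countermodel is expressed by universal sentences, so $A$ is a countermodel of every state. In particular it refutes the given goal. Each sorted tuple in $A$ is denoted by ground terms, so the unification tasks give (M3). For the same reason, each counterexample set is defined by a multiclause with ground terms in place of its parameters, so the induction tasks give (M4). Hence $A$ is a Henkin model. This proves part 2.

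\subsection{Elimination of \ru{CD}}

Assume that $\E$ is nameable and $\simp$ is retentive. Now ``provable'', also written $\vdash$, refers to the rules of the previous subsection with \ru{SUBR} in place of \ru{CD}. They all belong to $\I$. We show that the conclusion of a \ru{CD} inference is provable whenever its subgoal is. Part 3 then follows from part 2 by induction on proof trees.

\begin{lemma}\label{transfer}
Suppose that each clause of $\varphi$ is subsumed by a clause of a multiclause provable in some $[\X_0,H_0]$ with $\X_0\subseteq\X$ and $H_0\subseteq H$. Then $[\X,H]\vdash\varphi$.
\end{lemma}

\begin{proof}
Add these multiclauses one at a time by \ru{LE}. Since $\simp$ is retentive, $H$ and the added clauses remain among the hypotheses. So \ru{CS} proves the side goals and deletes every conjunct of $\varphi$, and \ru{EPS} closes what remains. \qed
\end{proof}

We use two consequences. First, by \ru{VARSAT}, any clause subsumed by an $\Omega$-clause true in $T_\E$ is provable. Second, let $z$ be a variable not occurring in $\Gamma\to\Delta$, and let $t$ be a term of the sort of $z$ with $\vars(t)\subseteq\vars(\Gamma\to\Delta)$. Then
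\begin{equation}\label{inst}
[\X,H]\vdash z=t,\Gamma\to\Delta\quad\text{implies}\quad[\X,H]\vdash\Gamma\to\Delta .
\end{equation}
Indeed, Lemma~\ref{transfer} gives $t=t,\Gamma\to\Delta$, and \ru{Cut} and \ru{EPS} remove $t=t$.

The next lemma performs an induction only to obtain a Skolem constant.

\begin{lemma}\label{freeze}
Let $[\X,H]\Vdash\Gamma\to\Delta$ be a goal, let $y\in\vars(\Gamma\to\Delta)$, and let $\ov y\notin\X$. If $[\X\cup\{\ov y\},H]\vdash(\Gamma\to\Delta)\{y\mapsto\ov y\}$, then $[\X,H]\vdash\Gamma\to\Delta$.
\end{lemma}

\begin{proof}
By nameability, choose $c:s_1\cdots s_n\to r$ such that $s_i$ is the top sort above that of $y$, and $s_j=r$. Let $t$ be $c$ applied to $y$ at position $i$ and to ground constructor terms elsewhere. By (\ref{inst}) it suffices to prove
\[
\chi\;=\;(z=t,\ \Gamma\to\Delta),
\]
where $z$ is fresh of sort $r$. Apply \ru{GSI} to $z$, with one generator $d(\vec w)$ for each constructor declaration of result sort at most $r$.

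For $d\ne c$, the subgoal is subsumed by the true clause $d(\vec w)=c(\vec x)\to\bot$.

For $d=c$, one induction hypothesis comes from $\chi\{z\mapsto\ov w_j\}$. Suppose it normalizes to $\top$. No rule of $\E^=$ mentions $\ov w_j$, and $z$ has the same sort. So $\chi$ also normalizes to $\top$, and \ru{EPS} proves $\chi$ directly. Otherwise \ru{GSI} introduces the constants, which we choose distinct from $\ov y$. The subgoal is then $\Gamma_1\to\Delta$, where
\[
\Gamma_1\;=\;\bigl(c(\ov w_1,\dots,\ov w_n)=t,\ \Gamma\bigr),
\]
and its hypotheses contain $H$. By Lemma~\ref{transfer} it suffices to prove $\Gamma_1\to\Delta\wedge\ov w_i=y$. Apply \ru{SUBR} for the constant $\ov w_i$. The first subgoal, $\Gamma_1\to\ov w_i=y$, is subsumed by the true clause $c(\vec w)=c(\vec x)\to w_i=x_i$. In the second subgoal $y$ has become a fresh constant, which we take to be $\ov y$. This subgoal follows from the assumption by Lemma~\ref{transfer}. \qed
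\end{proof}

\begin{lemma}\label{assume}
Let $\Gamma\to\Delta$ be ground, and let $t=t'$ belong to $\Gamma$. If $[\X,H\cup\{t=t'\}]\vdash\Gamma\to\Delta$, then $[\X,H]\vdash\Gamma\to\Delta$.
\end{lemma}

\begin{proof}
Since $\E$ is total, $t$ and $t'$ have a common top sort. Let $\ov x$ be a fresh constant of that sort, and put
\[
\X'=\X\cup\{\ov x\},\qquad H_1=H+\{\ov x=t\},\qquad H_2=H_1+\{\ov x=t'\}.
\]
In $[\X',H_2]$ the equation $t=t'$ is provable: \ru{EQ} replaces $t$ by $\ov x$, and \ru{CS} applies. Adding it by \ru{LE} and using Lemma~\ref{transfer} gives $[\X',H_2]\vdash\Gamma\to\Delta$.

In $[\X',H_1]$ the clause $\Gamma\to\ov x=t'$ is provable: \ru{EQ} replaces $\ov x$ by $t$, and the result is subsumed by $x=y\to x=y$. Together with the previous paragraph, \ru{SUBR} gives $[\X',H_1]\vdash\Gamma\to\Delta\wedge\ov x=t'$. Hence $[\X',H_1]\vdash t=t,\Gamma\to\Delta$ by Lemma~\ref{transfer}.

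This is the second subgoal of \ru{SUBR} for
\[
[\X',H]\Vdash\ov x=t,\Gamma\to\Delta\wedge\ov x=t ,
\]
and the first subgoal is again subsumed by $x=y\to x=y$. By Lemma~\ref{transfer}, $[\X',H]\vdash\ov x=t,\Gamma\to\Delta$. Lemma~\ref{freeze} gives $[\X,H]\vdash x=t,\Gamma\to\Delta$, and (\ref{inst}) applies. \qed
\end{proof}

Finally, suppose that $[\X\uplus\ov Y,H\cup\ov\Gamma]\vdash\ov\Lambda$, and let $\Delta$ be a conjunct of $\Lambda$. By Lemma~\ref{transfer}, $\ov\Gamma\to\ov\Delta$ is provable in the same theory, and so is $\ov\Gamma_Y,\ov\Gamma\to\ov\Delta$, where $\Gamma_Y=\{y=y\mid y\in Y\}$. Lemma~\ref{assume} removes the added hypotheses $\ov\Gamma$ one at a time. Lemma~\ref{freeze} then removes the constants $\ov Y$ one at a time; the premises $\Gamma_Y$ ensure that each of these variables occurs in the clause. Thus $[\X,H]\vdash\Gamma_Y,\Gamma\to\Delta$ for every conjunct $\Delta$. Lemma~\ref{transfer} gives $\Gamma_Y,\Gamma\to\Lambda$, and \ru{Cut} and \ru{EPS} remove $\Gamma_Y$. So $[\X,H]\vdash\Gamma\to\Lambda$, which proves part 3 and completes the proof of Theorem~\ref{main}. \qed

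\end{document}
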